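# A Square-Root Law for ReLU Recurrent Forecasts of Nonlinear Moving Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the forecast error of a ReLU recurrent network with $w_h$ hidden units and a ReLU readout of depth $d$ and width $w$. The data follow a stationary nonlinear VARMAX model that is smooth and nondegenerate near a steady state at which its moving-average roots vary. An example is $Y_t=\varepsilon_t+\frac12\sin\varepsilon_{t-1}$ with uniform innovations. After a burn-in, every such network has excess squared error at least $\exp\{-C(w_h+\sqrt{w_hd\log 2w})\}$, whatever its real weights and its input map. If the model is also bounded, contractive and analytic, this exponent is attained up to a constant whenever $d\ge4$ and $w_hd\le\log w$. For such models and depths, with $w$ a power of the sample size $T$, a polynomial approximation rate is possible exactly when $w_hd\gtrsim\log T$. The logarithmic factor in the hidden width of Chen et al. (2026) can therefore be traded for depth, but not removed. One model subject to the lower bound is tracked by a single GRU unit.

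## 1 Introduction

The conditional mean of an invertible moving average depends on the entire past, yet it can be updated from a state of fixed dimension. This is a main reason to forecast with recurrent neural networks (RNNs). Chen et al. (2026) establish risk bounds for ReLU RNNs in nonlinear vector ARMA models with exogenous variables. The network constructed in Lemma 15 of their supplement has a growing state, however: it chains about $\log T$ copies of a shallow network. We ask whether a better construction could keep the state small.

Our first result is a lower bound for each model satisfying a local smoothness and nondegeneracy condition (Assumption 1). To reach error $\delta$, a ReLU RNN needs

$$
w_h\gtrsim\log(1/\delta)\qquad\text{or}\qquad w_h\,d\log(2w)\gtrsim\log^2(1/\delta).
$$

The recurrent matrix need not be triangular or stable, the weights have unlimited precision, and the input map is any measurable function. The quantity $\log^2(1/\delta)$ is the number of bits in a window of $\log(1/\delta)$ observations, each recorded to accuracy $\delta$. The state of the true filter takes only $O(\log(1/\delta))$ bits at that accuracy.

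Our second result matches the bound for bounded, contractive, analytic models when $d\ge4$ and $w_hd\le\log w$. The recurrent layer of the matching network is linear and merely stores the window. In this range, nonlinear ReLU recurrence improves the exponent by at most a constant factor.

Our work relates to the approximation theory of recurrent networks. Boyd and Chua (1985) and Orvieto et al. (2024) obtain universality from a linear memory followed by a nonlinear readout, and Jiao et al. (2024) give rates for deep ReLU RNNs. Hutter et al. (2022) and Abadie et al. (2026) derive limits over classes of targets from metric entropy. Song (2026) studies the state required by long memory. Our bound holds for an individual target, even one with geometrically fading memory. The usual bounds for an individual smooth target count linear pieces along a line (Yarotsky, 2017; Safran and Shamir, 2017). At fixed depth they give errors of at least $w^{-C}$, and they must limit the input map. At fixed $w_h$ and $d$, ours gives $\exp(-C\sqrt{\log w})$, which exceeds every negative power of $w$ for large $w$.

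The proof draws on communication complexity. Treating a threshold or ReLU gate as a comparison between two parties is an idea of Roychowdhury et al. (1994) and Vardi et al. (2021). Chattopadhyay et al. (2019) show that integer inner products are hard for protocols of this kind, and Kremer et al. (1999) use dimension to shorten messages under product distributions. Communication bounds for RNNs, such as those of Bhattamishra et al. (2024), separate the past from the future and assume finite precision. That split cannot give $\log^2(1/\delta)$ here, because the true state crosses it cheaply. We give the two parties alternating blocks of dates and show that the filter couples them through a bilinear form of full rank. The upper bound combines bit extraction (Bartlett et al., 1998) with parallel composition of transition maps (Ladner and Fischer, 1980).

Section 2 sets up the model, Section 3 states the results, and Section 4 treats the GRU. Sections 5 and 6 contain the proofs. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm, and $\sigma(x)=\max(x,0)$. The positive constants $c$ and $C$ depend only on the data-generating process, unless stated otherwise, and may change between lines.

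## 2 Model Setup

### 2.1 Data-Generating Process

Let $(Y_t,X_t,\varepsilon_t)\in\mathbb R^r\times\mathbb R^k\times\mathbb R^r$ be strictly stationary, with natural filtration $\mathfrak F_t$ and $\mathbb E(\varepsilon_t\mid\mathfrak F_{t-1})=0$. For $p,k\ge0$ and $q\ge1$, suppose

$$
Y_t=\varphi^\star(S_{t-1})+\varepsilon_t,\qquad
S_t:=(Y_t,\dots,Y_{t-p+1},\varepsilon_t,\dots,\varepsilon_{t-q+1},X_t)\in\mathbb R^{n_s}. \tag{1}
$$

The observation is $U_t:=(Y_t,X_t)\in\mathbb R^\nu$, where $\nu=r+k$. Solving (1) for $\varepsilon_t$ gives the filter

$$
S_t=\Phi(S_{t-1})+GU_t. \tag{2}
$$

The map $\Phi$ shifts all lags, writes $-\varphi^\star(s)$ in the newest innovation slot, and writes zeros in the newest $Y$ and $X$ slots. The constant matrix $G$ adds $Y_t$ to the newest $Y$ and innovation slots, and $X_t$ to its own slot.

Let $\Theta_j(s)$ be the Jacobian of $\varphi^\star$ in its $j$th innovation argument, and define the local moving-average polynomial

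$$
\chi(z;s):=\det\Big(I_r+\sum_{j=1}^q\Theta_j(s)z^j\Big).
$$

**Assumption 1.** *There is a steady state $s_*=\Phi(s_*)+Gu_*$ with the following properties, where $A:=\mathrm D\Phi(s_*)$.*

*(i) Near $s_*$, the second derivatives of $\varphi^\star$ exist and are $\gamma$-Hölder for some $\gamma\in(0,1]$.*

*(ii) $\Theta_q(s_*)$ is nonsingular, $\chi(z;s_*)\ne0$ for $|z|\le1$, and $[G,AG,\dots,A^{n_s-1}G]$ has rank $n_s$.*

*(iii) For some $(\dot s,\dot u)$ with $\dot s=A\dot s+G\dot u$, the derivative of $\chi(\cdot\,;s)$ at $s_*$ in the direction $\dot s$ is a nonzero polynomial.*

*(iv) The support of $S_t$ contains $s_*$. For some $c_0>0$, whenever $\|S_{t-1}-s_*\|_\infty\le c_0$, the law of $U_t$ given $\mathfrak F_{t-1}$ dominates $c_0$ times Lebesgue measure on $\{u:\|u-u_*\|_\infty\le c_0\}$.*

Part (ii) makes the linearized model invertible and excludes redundant lags. Its rank condition is automatic for pure moving averages. Part (iii) is the substantive requirement: the moving-average roots change as the steady state moves.

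**Example 1.** Let $Y_t=\varphi^\star(\varepsilon_{t-1})+\varepsilon_t$ be scalar, with i.i.d. innovations whose density is bounded away from zero on an open interval. Suppose that on this interval $\varphi^\star$ has a Hölder second derivative, has slope in $(-1,1)$, and is not affine. Then its first two derivatives are both nonzero at some point $s_*$. Since $G=1$ and $\chi(z;s)=1+(\varphi^\star)'(s)z$, Assumption 1 holds.

The upper bound uses boundedness and contraction conditions of the kind imposed by Chen et al. (2026).

**Assumption 2.** *The entries of $Y_t$, $X_t$ and $\varepsilon_t$ are bounded by $B$ in absolute value. The map $\varphi^\star:[-2B,2B]^{n_s}\to[-B,B]^r$ is Lipschitz. For some $\bar\theta<1$, it satisfies $\|\varphi^\star(s)-\varphi^\star(s')\|_\infty\le\bar\theta\|s-s'\|_\infty$ whenever $s$ and $s'$ differ only in their innovation coordinates.*

We call the model *analytic* if $\varphi^\star$ is real analytic on a neighborhood of this cube. The example in the abstract, with innovations uniform on $[-1,1]$, is analytic and satisfies both assumptions.

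### 2.2 RNN Architecture

An RNN forecasts $Y_t$ by $\varphi(H_t)$, where

$$
H_1=0,\qquad H_t=\sigma\big(W_hH_{t-1}+\rho(U_{t-1})-v_h\big)\in\mathbb R^{w_h}. \tag{3}
$$

We call $\rho$ the input map and $\varphi$ the readout. The *depth* of a feedforward ReLU network is its number of hidden layers. Its *size* is the largest of its hidden widths and the absolute values of its weights and biases.

**Definition 1.** *The class $\mathcal F(w_h,d,w)$ consists of all networks (3) with arbitrary $W_h$ and $v_h$, measurable $\rho$, and a ReLU readout of depth at most $d$ and width at most $w$. In the subclass $\mathcal F_0(w_h,d,w)$, we require $W_h=b^{-1}I$ for some $b\ge16$ and $v_h=0$. There $\rho$ is a ReLU network of depth one, and both $\rho$ and $\varphi$ have size at most $w$.*

Stable triangular classes with polynomially bounded weights, as in Chen et al. (2026), lie between these two. We measure performance by the one-step excess risk, averaged over the last $q$ dates:

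$$
\mathcal R_T:=\frac1q\sum_{t=T-q+1}^{T}\mathbb E\big\|\varphi^\star(S_{t-1})-\varphi(H_t)\big\|^2 .
$$

The weights are held fixed in this expectation. A lower bound valid for every network thus applies to any trained network evaluated on an independent copy of the series.

## 3 Main Results

**Theorem 1.** *Suppose Assumption 1 holds. Consider a network (3) with arbitrary $W_h$ and $v_h$ and measurable $\rho$, in either of two cases.*

*(i) The readout is a ReLU network of depth $d\ge0$ and width at most $w$. Set $K:=d\log(2w)$.*

*(ii) The readout is any $L_\varphi$-Lipschitz map in the maximum norm, and $\|H_t\|_\infty\le B_h$ almost surely for $t\le T$. Set $K:=\log(2+B_hL_\varphi)$.*

*Let $\Lambda:=w_h+\sqrt{w_hK}$. Then $\mathcal R_T\ge e^{-C\Lambda}$ whenever $T\ge C\Lambda$.*

**Theorem 2.** *Suppose Assumption 2 holds, and let $n\ge2$ and $w_h,d_0\ge1$ be integers. There is a network in $\mathcal F_0(w_h,d,w)$ with*

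$$
d=d_0+\lceil\log_2n\rceil+2,\qquad \log w\le C\Big(n+\frac{n^2}{w_hd_0}\Big),
$$

*such that $\mathcal R_T\le Ce^{-cn}$ for all $T\ge2n+q$. If the model is analytic, one can take $d=d_0+3$.*

Together these results determine the order of the exponent.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $d\ge4$. If the model is not analytic, suppose also that $d\ge2\log_2\log w+6$.*

*(i) If $w_hd\le\log w$ and $T\ge C\log w$, then*

$$
e^{-C\sqrt{w_hd\log w}}\ \le\ \inf_{\mathcal F(w_h,d,w)}\mathcal R_T\ \le\ \inf_{\mathcal F_0(w_h,d,w)}\mathcal R_T\ \le\ Ce^{-c\sqrt{w_hd\log w}} .
$$

*(ii) Let $w=\lceil T^\alpha\rceil$ for a fixed $\alpha>0$, and let $w_h$ and $d$ depend on $T$. Each infimum is $O(T^{-a})$ for some $a>0$ if and only if $\liminf_{T\to\infty}w_hd/\log T>0$.*

The construction in Lemma 15 of Chen et al. (2026) reads its forecast off the state linearly. Theorem 1 shows that an order of $\log T$ hidden units remains necessary for a polynomial rate with any readout of bounded depth and polynomial width. Dropping their triangularity, stability and weight restrictions does not help. At the other end, one hidden unit suffices when $d\asymp\log T$.

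The upper bounds concern approximation only. We do not identify the best exponent $a$, and we leave sharpness open at the depths excluded from Corollary 1.

Assumption 1(iii) cannot be omitted. Take bounded innovations and $|\theta|<1$. One unit with a large bias runs the filter of $Y_t=\varepsilon_t+\theta\varepsilon_{t-1}$. Two units, holding the positive and negative parts of the residual, run that of $Y_t=\varepsilon_t+\theta|\varepsilon_{t-1}|$. In both models the roots are locally constant wherever they are defined.

## 4 RNN Variants: A Comparison with the GRU

Gates are usually motivated by long-range dependence and vanishing gradients. Theorem 1 gives them an advantage over ReLU recurrence even under short memory and perfect optimization. Let $\sigma_1$ be the logistic function, let $\varepsilon_t$ be i.i.d. uniform on $[-1,1]$, and set

$$
Y_t=\mu_t+\varepsilon_t,\qquad
\mu_t=\{1-\sigma_1(Y_{t-1})\}\mu_{t-1}+\sigma_1(Y_{t-1})\tanh Y_{t-1}. \tag{4}
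$$

This is a bounded variant of smooth transition exponential smoothing (Taylor, 2004).

**Proposition 1.** *Model (4) has a stationary solution satisfying Assumption 1. A GRU with one hidden unit, identity input map and identity readout has $\mathcal R_T\le\sigma_1(2)^{2(T-1)}$.*

*Proof.* The chain $\mu_t$ is Feller on $[-1,1]$, so it has an invariant law. The support of this law is closed and is preserved by the update with zero noise. That update strictly reduces $|\mu|$ unless $\mu=0$, so the support contains zero.

The model has the form (1) with $p=q=1$ and

$$
\varphi^\star(y,e)=\{1-\sigma_1(y)\}(y-e)+\sigma_1(y)\tanh y.
$$

At $s_*=(0,0)$ and $u_*=0$, parts (i) and (iv) of Assumption 1 hold, and

$$
A=\begin{pmatrix}0&0\\-1&1/2\end{pmatrix},\qquad G=\begin{pmatrix}1\\1\end{pmatrix},\qquad \chi(z;y,e)=1-\{1-\sigma_1(y)\}z .
$$

This gives (ii), and it gives (iii) with $\dot s=(1,0)$ and $\dot u=1$.

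Finally, (4) is itself a GRU recursion, with update gate $\sigma_1(Y_{t-1})$ and candidate state $\tanh Y_{t-1}$. The initial error is at most one. Since $|Y_t|\le2$, each step multiplies it by at most $\sigma_1(2)$. □

On this model, ReLU RNNs with bounded $w_h$ and $d$ and polynomial width have risk at least $\exp\{-O(\sqrt{\log T})\}$. We make no such claim for ungated networks with smooth activations.

## 5 Technical Lemmas and Their Proofs

Let $x$ and $y$ be independent and uniform on $[0,1]^n$, and write $\|\cdot\|_{L^2}$ for the corresponding norm. A *rectangle* is a product of two measurable sets, one for $x$ and one for $y$. Conditionally on a rectangle, $x$ and $y$ remain independent. Partitions are countable and are taken up to null sets. The entropy of a partition with cell probabilities $\pi_i$ is $-\sum_i\pi_i\log\pi_i$.

**Definition 2.** *A function $g(x,y)$ is $h$-additive if there is a partition into rectangles, of entropy at most $h$, on each of which $g$ has the form $\alpha(x)+\beta(y)$ with $\alpha,\beta$ measurable.*

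Lemmas 1 and 2 show that RNN forecasts are nearly $h$-additive with small $h$. Lemma 3 shows that bilinear forms are not, and Lemmas 4 and 5 locate such a form inside the filter.

**Lemma 1.** *Condition on a rectangle. Let $\alpha(x),\beta(y)\in\mathbb R^m$ be measurable, and let $l_1,\dots,l_w$ be affine functions on $\mathbb R^m$. There is a partition into rectangles, of conditional entropy at most $12m\log(2w)$, on each of which every $l_j(\alpha(x)+\beta(y))$ has constant sign.*

*Proof.* Write $l_j(\alpha+\beta)=a_j-b_j$, with $a_j$ affine in $\alpha$ and $b_j$ affine in $\beta$. Cut the real line at the quantiles of $a_j$ of orders $i/(2w)$, for $1\le i<2w$. Each resulting open interval contains $a_j$ with probability at most $1/(2w)$.

Classify $x$ by whether each $a_j$ is below, at or above each of its cuts. Classify $y$ by comparing each $b_j$ with the same cuts. An arrangement of $N$ hyperplanes in $\mathbb R^m$ has at most $(2N+1)^m$ faces. Hence the two classifications produce at most $(4w^2+1)^{2m}$ rectangles.

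On each rectangle, the sign of $a_j-b_j$ is determined unless $a_j$ and $b_j$ lie in the same open interval. By independence and a union bound, the rectangles with some undetermined sign have total probability at most $1/2$. Repeat the construction inside each of them, under its conditional law.

Round $i$ is reached with probability at most $2^{1-i}$, so the procedure ends almost surely. By the chain rule, the entropy is at most

$$
\sum_{i\ge1}2^{1-i}\cdot2m\log(4w^2+1)\le12m\log(2w). \qquad\square
$$

**Lemma 2.** *Run (3) from a fixed state for at most $L$ steps, with each input a measurable function of $x$ alone or of $y$ alone. Let $H$ be the final state. Let $\varphi$ and $K$ be as in Theorem 1, with $\|H\|_\infty\le B_h$ almost surely in case (ii). For every $\tau\ge0$, each coordinate of $\varphi(H)$ is almost surely within $e^{-\tau}$ of an $h$-additive function, where*

$$
h=12w_h(L+K+\tau).
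$$

*Proof.* Suppose the current state is additive on a rectangle. Then so is every preactivation at the next step, whatever $\rho$ is. Apply Lemma 1 with $m=w=1$ to each unit in turn. Once the signs are fixed, the next state is additive. After all steps, we have a partition of entropy at most $12w_hL$ on whose cells $H=\alpha(x)+\beta(y)$.

*Case (i).* On a cell where the signs in the earlier readout layers are fixed, the preactivations of the next layer are at most $w$ affine functions of $H\in\mathbb R^{w_h}$. Lemma 1 fixes their signs at cost $12w_h\log(2w)$. After $d$ layers, the output is affine in $H$ on every cell and is therefore additive.

*Case (ii).* On each cell, boundedness of $H$ confines each of $\alpha$ and $\beta$, almost surely, to a cube of side $2B_h$. Divide both cubes into $J^{w_h}$ equal cubes, where $J=\max(1,\lceil4B_hL_\varphi e^\tau\rceil)$. This adds entropy at most $2w_h\log J\le6w_h(K+\tau)$. On each refined rectangle, $\varphi(H)$ is within $e^{-\tau}$ of a constant. □

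**Lemma 3.** *For every $\Gamma\in\mathbb R^{n\times n}$ and every $h$-additive $g$,*

$$
\|x^\top\Gamma y-g\|_{L^2}\ge(4\pi e)^{-1}|\det\Gamma|^{1/n}e^{-h/n}.
$$

*Proof.* Put $\Delta=x^\top\Gamma y-g$. Condition on a cell $Q=Q_1\times Q_2$, and let $\Sigma_1,\Sigma_2$ be the conditional covariance matrices of $x$ and $y$. For a conditionally independent copy $(x',y')$,

$$
\Delta(x,y)-\Delta(x',y)-\Delta(x,y')+\Delta(x',y')=(x-x')^\top\Gamma(y-y').
$$

Take second moments and apply the arithmetic-geometric mean inequality to the squared singular values:

$$
16\,\mathbb E(\Delta^2\mid Q)\ge4\big\|\Sigma_1^{1/2}\Gamma\Sigma_2^{1/2}\big\|_F^2\ge4n\,|\det\Gamma|^{2/n}(\det\Sigma_1\det\Sigma_2)^{1/n}.
$$

The uniform law on $Q_i$ has differential entropy $\log|Q_i|$. This is at most $\frac12\log\{(2\pi e)^n\det\Sigma_i\}$, the entropy of a Gaussian with the same covariance. Hence

$$
\mathbb E(\Delta^2\mid Q)\ge(4\pi e)^{-2}|\det\Gamma|^{2/n}|Q|^{2/n}.
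$$

Average over the cells. Jensen's inequality gives $\sum_Q|Q|\,|Q|^{2/n}\ge e^{-2h/n}$. □

We now turn to the filter. Let $\mathcal E\subset\mathbb R^{n_s}$ be the subspace of innovation coordinates. The Jacobian $\mathrm D\Phi(s)$ preserves $\mathcal E$ and is nilpotent on the quotient. Its restriction $M(s)$ to $\mathcal E$ is a block companion matrix with $\det(I-zM(s))=\chi(z;s)$. By Assumption 1(ii), $M_*:=M(s_*)$ is invertible and $A$ has spectral radius below one.

Let $\Psi(s,\mathbf u)$ be the state after $\ell$ steps of (2), started at $s$ with inputs $\mathbf u\in\mathbb R^{\nu\ell}$. The next lemma finds an input perturbation that leaves the final state unchanged to first order, but alters how earlier shocks pass through the block.

**Lemma 4.** *Under Assumption 1, there are $\ell\ge1$, $\xi\in\mathcal E$ and $c>0$ with the following property. For all $(s,\mathbf u)$ near $(s_*,u_*,\dots,u_*)$, there are $a,b\in[-1,1]^{\nu\ell}$ such that, at $(s,\mathbf u)$,*

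$$
\mathrm D_{\mathbf u}\Psi\,a=\xi,\qquad \mathrm D_{\mathbf u}\Psi\,b=0,\qquad
\mathrm D_s\mathrm D_{\mathbf u}\Psi[\xi,b]\in\mathcal E,\qquad
\big\|\mathrm D_s\mathrm D_{\mathbf u}\Psi[\xi,b]\big\|\ge c .
$$

*Proof.* Write $M'[v]$ for the derivative of $M$ at $s_*$ in the direction $v$, and put $\psi_i(v):=\operatorname{tr}(M_*^iM'[v])$. For small $z$, the derivative of $\log\chi(z;s)$ in the direction $\dot s$ equals $-\sum_{i\ge0}z^{i+1}\psi_i(\dot s)$. By Assumption 1(iii), we can fix $i$ with $\psi_i(\dot s)\ne0$.

Consider the linear system $\dot s_j=A\dot s_{j-1}+Gv_j$ with $\dot s_0=0$. The rank condition lets us steer it to $\dot s$ in $n_s$ steps, and back to zero in another $n_s$ steps. Between the two phases we may insert one step with input $\dot u$. This holds the state at $\dot s$ and adds $\dot s$ to $\sum_j\dot s_j$. One of these two input sequences therefore has $\psi_i(\sum_j\dot s_j)\ne0$. Call it $\mathbf v$, and let $\ell$ be its length.

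At the steady state, $\mathrm D_{\mathbf u}\Psi\,\mathbf v=\dot s_\ell=0$. Along any nearby trajectory $s_0,\dots,s_\ell$, the restriction of $\mathrm D_s\Psi$ to $\mathcal E$ is $M(s_{\ell-1})\cdots M(s_0)$. Its derivative in the direction $\mathbf v$, at the steady state, is

$$
N=\sum_{j=0}^{\ell-1}M_*^{\ell-1-j}M'[\dot s_j]M_*^{j}.
$$

Since $\operatorname{tr}(M_*^{i-\ell+1}N)=\psi_i(\sum_j\dot s_j)\ne0$, there is $\xi\in\mathcal E$ with $N\xi\ne0$.

The matrix $V=\mathrm D_{\mathbf u}\Psi$ has full row rank near the steady state, so its right inverse $V^+=V^\top(VV^\top)^{-1}$ is continuous there. Take $a=V^+\xi$ and $b=\mathbf v-V^+V\mathbf v$. The mixed derivative lies in $\mathcal E$ because $\mathrm D_s\Psi\,\xi$ always does. It stays away from zero by continuity. Rescaling $\xi$ and $\mathbf v$ puts $a$ and $b$ in the unit cube. □

Set $\ell_0:=2\ell qr$. For a window of length $L=\ell_0n$, let

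$$
\mathcal U_\zeta:=\{\mathbf u\in\mathbb R^{\nu L}:\|u_t-u_*\|_\infty\le\zeta\text{ for }1\le t\le L\}.
$$

**Lemma 5.** *Under Assumption 1, there are $\zeta\in(0,c_0/2]$ and $C_0$ such that the following holds for every $n\ge1$ and every initial state with $\|s_0-s_*\|_\infty\le\zeta$. All trajectories of (2) with inputs in $\mathcal U_{2\zeta}$ stay within $c_0$ of $s_*$. For each $\bar{\mathbf u}\in\mathcal U_\zeta$, there are an innovation coordinate $F(\mathbf u)$ of the final state and matrices $P_1,P_2\in[-1,1]^{\nu L\times n}$ such that:*

*(i) the $2n$ columns of $P_1$ and $P_2$ are supported on disjoint sets of dates;*

*(ii) $\Gamma:=P_1^\top\nabla^2F(\bar{\mathbf u})P_2$ satisfies $|\det\Gamma|^{1/n}\ge e^{-C_0n}$;*

*(iii) $|v^\top\{\nabla^2F(\mathbf u)-\nabla^2F(\bar{\mathbf u})\}v'|\le e^{C_0n}\|\mathbf u-\bar{\mathbf u}\|_\infty^\gamma$ for all $\mathbf u\in\mathcal U_{2\zeta}$ and $\|v\|_\infty,\|v'\|_\infty\le1$.*

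*Proof.* Since $A$ has spectral radius below one, $\Phi$ is a contraction near $s_*$ in a suitable norm. Taking $\zeta\le1/4$ small therefore keeps all the trajectories in any prescribed neighborhood of $s_*$, uniformly in $n$. Choose it so that Lemma 4 applies to every block of $\ell$ dates and $M(s)^{-1}$ is uniformly bounded.

Divide the window into $2qrn$ such blocks, and let $s^{(j)}$ be the state after block $j$. Along the trajectory of $\bar{\mathbf u}$, perturb block $2i-1$ by $x_i$ times its vector $a$ from Lemma 4. Perturb block $2i$ by $y_i$ times its vector $b$. We compute the mixed derivatives of the final state $s_L$ at $x=y=0$.

If $j<i$, then $\partial_{y_j}s^{(2j)}=0$ along the $x_i$-axis, because $x_i$ acts after block $2j$. Thus $\partial_{x_i}\partial_{y_j}s_L=0$.

If $j=i$, then $\partial_{x_i}s^{(2i-1)}=\xi$. Hence $\partial_{x_i}\partial_{y_i}s^{(2i)}$ lies in $\mathcal E$ and has norm at least $c$. Since $\partial_{y_i}s^{(2i)}=0$, the second derivatives of the later steps contribute nothing, and this vector is multiplied by at most $L$ matrices $M(s)$. Therefore $\partial_{x_i}\partial_{y_i}s_L$ has an innovation coordinate of magnitude at least $e^{-Cn}$.

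There are $qr$ innovation coordinates and $qrn$ indices $i$, so one coordinate $F$ serves for at least $n$ indices. Keep $n$ of these, and use their perturbations as the columns of $P_1$ and $P_2$. The matrix $\Gamma$ is triangular with diagonal entries of magnitude at least $e^{-Cn}$. This proves (i) and (ii).

For (iii), consider the map $\mathbf u\mapsto s_t$ on $\mathcal U_{2\zeta}$, with the maximum norm. Let $m_{1,t}$ and $m_{2,t}$ be the suprema of the norms of its first two derivatives, and let $m_{3,t}$ be the Hölder seminorm of the second. The chain rule gives

$$
\begin{aligned}
m_{1,t+1}&\le C(m_{1,t}+1),\\
m_{2,t+1}&\le C(m_{2,t}+m_{1,t}^2),\\
m_{3,t+1}&\le C(m_{3,t}+m_{1,t}m_{2,t}+m_{1,t}^{2+\gamma}).
\end{aligned}
$$

Solving these in order bounds all three by $e^{Ct}$. □

The last two lemmas give the two halves of the construction: storing a window and evaluating the filter on it.

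**Lemma 6.** *Suppose Assumption 2 holds, $n\ge2$ and $w_h,d_0\ge1$. There are a codebook $\hat u:\{0,\dots,4^{\nu n}-1\}\to[-B,B]^\nu$, a recursion (3) with $W_h=b^{-1}I$, $b\ge16$, $v_h=0$ and $\rho$ of depth one, and a decoding ReLU network of depth at most $d_0$, with the following properties. Both feedforward networks have size at most $\exp\{C(n+n^2/(w_hd_0))\}$. For each $t>2n$, with probability at least $1-Cn2^{-n}$, the decoder maps $H_t$ to integers $z_1,\dots,z_n$ satisfying*

$$
\|\hat u(z_j)-U_{t-1-n+j}\|_\infty\le C2^{-n},\qquad 1\le j\le n.
$$

*Proof.* **Step 1: Quantization.** Let $J=2^n-1$. For each coordinate of $U_t$, divide $[-B,B]$ into $J$ equal intervals and each interval into $J$ equal parts. In each interval, select the open part of least probability and call it a ramp. The ramps have total probability at most $1/J$.

Off the ramps, the number of ramps to the left of a point is an $n$-bit integer, and it determines the point to within $2B/J$. Extend each bit linearly across the ramps. One hidden layer with $2\nu J$ units computes all $\nu n$ bits, and their values always lie in $[0,1]$.

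**Step 2: Storage.** Let $m=\min(w_h,\nu n)$, $\kappa=\lceil\nu n/m\rceil$ and $b=2^{\kappa+3}$. Split the bits into $m$ groups of at most $\kappa$. Let $\rho_i\in[0,2^\kappa-1]$ be the number whose binary digits form group $i$. Any remaining hidden units receive zero. All preactivations in (3) are nonnegative, so

$$
H_{i,t}=\sum_{j=0}^{t-2}b^{-j}\rho_i(U_{t-1-j}).
$$

With probability at least $1-2n\nu/J$, the last $2n$ inputs avoid the ramps. The first $2n$ digits of each unit are then integers.

**Step 3: Extraction.** Let $g=\lceil n/d_0\rceil$. On this event, $b^{g-1}H_{i,t}\in[N,N+1/4]$, where $N<b^g$ is the integer formed by the first $g$ digits. A layer with $2b^g$ units can output any function of $N$, by interpolating linearly between these intervals. In particular, it outputs $N$ and its digits. The quantity $b(b^{g-1}H_{i,t}-N)$ has the same form as $H_{i,t}$, with those digits removed.

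Repeat this step $\lceil n/g\rceil\le d_0$ times, in parallel over $i$. Nonnegative values needed later are carried by identity units. Fewer than $2n$ digits are read from each unit. For each of the last $n$ dates, form the code $\sum_i2^{\kappa(i-1)}\rho_i$. It is less than $2^{\kappa m}\le4^{\nu n}$ and determines the quantized input.

The size bound follows from $\log b^g\le C(n/m)(n/d_0+1)\le C\{n+n^2/(w_hd_0)\}$. □

For $u_1,\dots,u_n\in[-B,B]^\nu$, define $F_n(u_1,\dots,u_n):=\varphi^\star(s_n)$, where $s_0=0$ and $s_j=\Phi(s_{j-1})+Gu_j$. Under Assumption 2, these states remain in $[-2B,2B]^{n_s}$.

**Lemma 7.** *Suppose Assumption 2 holds.*

*(i) On $[-2B,2B]^{n_s}$, the map $\Phi$ is a contraction in a weighted maximum norm.*

*(ii) For any codebook as in Lemma 6, a ReLU network of size at most $e^{Cn}$ and depth $\lceil\log_2n\rceil+1$ maps all codes $(z_1,\dots,z_n)$ to within $Ce^{-n}$ of $F_n(\hat u(z_1),\dots,\hat u(z_n))$. If the model is analytic, depth two suffices.*

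*Proof.* (i) Choose $\lambda\in(0,1)$ with $\lambda^q>\bar\theta$. Give the innovation at lag $j\ge0$ the weight $\lambda^j$, and the observations at lag $j$ the weight $\Omega\lambda^j$. The shifts contract by $\lambda$. The newest innovation slot has Lipschitz constant at most $\bar\theta\lambda^{1-q}+C/\Omega$, which is at most $\lambda$ for large $\Omega$.

(ii) Round the state after every step to a grid in the cube that contains zero and has mesh at most $e^{-n}$ and $e^{O(n)}$ points. By (i), this changes $F_n$ by at most $Ce^{-n}$. Each code now acts on the grid through a zero-one transition matrix. Since the codes are integers, one hidden layer computes all entries of the $n$ matrices by interpolation.

The product of two such matrices has entries $\sum_j\sigma(P_{ij}+P'_{jl}-1)$. Hence $\lceil\log_2n\rceil$ further layers compute the full product. The desired output is a linear function of that product.

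Now suppose the model is analytic. The operator norm associated with a weighted maximum norm is a weighted row sum, over both $\mathbb R$ and $\mathbb C$. By continuity, $\Phi$ is a contraction on a convex complex neighborhood of the cube. Trajectories with complex inputs within a fixed small distance of $[-B,B]^\nu$ therefore stay in that neighborhood. So $F_n$ is holomorphic and bounded on these inputs, uniformly in $n$.

Substitute $B\cos\omega_i$ for each of the $\nu n$ scalar inputs. The resulting function is even, periodic, holomorphic and bounded on $\{\max_i|\operatorname{Im}\omega_i|\le\epsilon\}$, for some $\epsilon>0$ independent of $n$. Shifting contours gives

$$
F_n(B\cos\omega)=\sum_{\mathbf j\in\mathbb Z^{\nu n}}c_{\mathbf j}\cos(\mathbf j^\top\omega),\qquad \|c_{\mathbf j}\|\le Ce^{-\epsilon\|\mathbf j\|_1}.
$$

The terms with $\|\mathbf j\|_1>C'n$ contribute at most

$$
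Ce^{-\epsilon C'n/2}\Big(\sum_{j\in\mathbb Z}e^{-\epsilon|j|/2}\Big)^{\nu n}\le Ce^{-n}
$$

for a large constant $C'$. Only $e^{O(n)}$ terms remain. The first hidden layer converts the codes into angles $\omega_i\in[0,\pi]$. The second replaces each remaining cosine by a piecewise linear interpolant with $e^{O(n)}$ knots, fine enough that the total error is at most $e^{-n}$. □

## 6 Proofs of the Main Results

*Proof of Theorem 1.* Let $n\ge1$ and $h\ge0$, to be chosen in Step 2, and put $L=\ell_0n$. Condition on $\mathfrak F_{T-L}$, on the event $\|S_{T-L}-s_*\|_\infty\le\zeta$. By stationarity and Assumption 1(iv), this event has a fixed positive probability. The conditioning fixes $S_{T-L}$ and $H_{T-L+1}$, so

$$
\mathcal L(\mathbf u):=\sum_{t=T-q+1}^T\|\varphi^\star(S_{t-1})-\varphi(H_t)\|^2
$$

is a function of the window $\mathbf u=(U_{T-L+1},\dots,U_T)$.

**Step 1: The filter on a small slice.** Tile $\mathcal U_\zeta$ by cubes of side $\eta=2\zeta/J$, where $J\ge2$ is an integer. For each tile, take $F,P_1,P_2,\Gamma$ from Lemma 5 at its center. For $\mathbf u^0$ in the tile and $x,y\in[0,1]^n$, define

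$$
\mathbf u(x,y):=\mathbf u^0+\eta(P_1x+P_2y),\qquad f(x,y):=F(\mathbf u(x,y)).
$$

These points lie in the concentric cube of side $3\eta$, which is contained in $\mathcal U_{2\zeta}$. Integrating the mixed derivative and using Lemma 5(iii) gives

$$
\big|f(x,y)-f(x,0)-f(0,y)+f(0,0)-\eta^2x^\top\Gamma y\big|\le2e^{C_0n}\eta^{2+\gamma}.
$$

Scaling, and adding functions of $x$ alone or $y$ alone, preserve $h$-additivity. By Lemmas 3 and 5(ii), every $h$-additive $g$ therefore satisfies

$$
\|f-g\|_{L^2}\ge\eta^2\Big\{(4\pi e)^{-1}e^{-C_0n-h/n}-2e^{C_0n}\eta^\gamma\Big\}.
$$

Take the smallest $J\ge2$ for which the second term in braces is at most half the first. Then $\log(1/\eta)\le C(n+h/n)$. Consequently, for a constant $C_1\ge1$ independent of $n$ and $h$,

$$
\|f-g\|_{L^2}\ge\exp\{-C_1(n+h/n)\}. \tag{5}
$$

**Step 2: The network on the same slice.** Choose

$$
n=\lceil24C_1\Lambda\rceil,\qquad \tau=2C_1(13+12\ell_0)n+2,\qquad h=12w_h(L+K+\tau).
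$$

The hypothesis $T\ge C\Lambda$ ensures $T>L$. We have $w_h\le n$, $w_hK\le n^2$ and $12C_1w_h/n\le1/2$. It follows that

$$
C_1(n+h/n)\le C_1(13+12\ell_0)n+\tau/2=\tau-1 .
$$

The function $F$ is a coordinate of $\varepsilon_t=Y_t-\varphi^\star(S_{t-1})$ for one of the last $q$ dates. Let $\widehat F$ be the same coordinate of $Y_t-\varphi(H_t)$, so that $\mathcal L\ge(F-\widehat F)^2$.

By Lemma 5(i), each input on the slice depends on $x$ alone or on $y$ alone. Lemma 2 thus places $\widehat F$ within $e^{-\tau}$ of an $h$-additive function. In case (ii), the required bound on $H_t$ holds on almost every slice, by Assumption 1(iv) and Fubini's theorem. Combining this with (5), for almost every $\mathbf u^0$,

$$
\mathbb E_{x,y}\,\mathcal L(\mathbf u(x,y))\ge(e^{1-\tau}-e^{-\tau})^2\ge e^{-2\tau}. \tag{6}
$$

**Step 3: Averaging.** Integrate (6) over $\mathbf u^0$ in a tile. For fixed $(x,y)$, the map $\mathbf u^0\mapsto\mathbf u(x,y)$ translates the tile into its concentric cube of side $3\eta$. Hence the integral of $\mathcal L$ over that cube is at least $\eta^{\nu L}e^{-2\tau}$. Almost every point belongs to at most $3^{\nu L}$ of the enlarged cubes, so

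$$
\int_{\mathcal U_{2\zeta}}\mathcal L(\mathbf u)\,d\mathbf u\ge(2\zeta/3)^{\nu L}e^{-2\tau}.
$$

By Lemma 5 and repeated use of Assumption 1(iv), the conditional law of the window dominates $c_0^L$ times Lebesgue measure on $\mathcal U_{2\zeta}$. Therefore

$$
q\,\mathcal R_T\ge\mathrm P(\|S_{T-L}-s_*\|_\infty\le\zeta)\;c_0^L\,(2\zeta/3)^{\nu L}e^{-2\tau}.
$$

Both $L$ and $\tau$ are at most $C\Lambda$, and $\Lambda\ge1$. This proves the theorem. □

*Proof of Theorem 2.* Compose the decoder of Lemma 6 with the network of Lemma 7(ii). Add one hidden layer that clips the output to $[-B,B]^r$. The depth is as stated. Merging adjacent affine maps changes only the constant in the size bound.

Let $t>2n$. On the event of Lemma 6, Lemma 7(i) shows that starting the filter at zero $n$ dates earlier and quantizing its inputs changes $\varphi^\star(S_{t-1})$ by at most $C(\lambda^n+2^{-n})$. The network adds an error of at most $Ce^{-n}$. The complementary event has probability at most $Cn2^{-n}$, and on it the squared error is at most $4rB^2$. Averaging over the last $q$ dates gives $\mathcal R_T\le Ce^{-cn}$. □

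*Proof of Corollary 1.* For a small constant $c_1\le1$, let

$$
n=\Big\lfloor c_1\min\big\{\log w,\sqrt{w_hd\log w}\big\}\Big\rfloor.
$$

If $n<2$, use the zero forecast. Otherwise apply Theorem 2, with $d_0=d-3$ in the analytic case and $d_0=d-\lceil\log_2n\rceil-2$ in the other. In both cases $d_0\ge d/4$. The size is then at most $\exp\{C(c_1+4c_1^2)\log w\}\le w$. Hence, for $T\ge2\log w+q$,

$$
\inf_{\mathcal F_0(w_h,d,w)}\mathcal R_T\le C\exp\Big(-c\min\big\{\log w,\sqrt{w_hd\log w}\big\}\Big).
$$

This gives the upper bound in (i) and sufficiency in (ii).

If $w_hd\le\log w$, then $\Lambda\le C\sqrt{w_hd\log w}$, and Theorem 1 gives the lower bound in (i). If $w=\lceil T^\alpha\rceil$ and $w_hd=o(\log T)$ along a subsequence, then $\Lambda=o(\log T)$ along it. Both infima are then at least $T^{-o(1)}$, which proves necessity in (ii). □
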